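\documentclass[twocolumn]{autart}

\usepackage{amsmath,amsfonts}

\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of LMI Design Conditions for Multivariable Sliding Mode Controllers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper concerns sliding mode control of the plant $\dot\sigma=Bu$, with $B$ unknown in a polytope. Coutinho, Bessa, Rodrigues, and Oliveira gave linear matrix inequalities (LMIs) whose solutions yield a variable structure controller (VSC) or a unit vector controller (UVC) that stabilizes this plant globally in finite time. We give short, self-contained proofs of both theorems, with the same hypotheses, gains, and reaching time bounds. Each proof evaluates the quadratic form of the LMI at one vector. For the VSC, all motions on and off the switching surfaces are handled together, using the fact that a derivative vanishes at a minimum. The proofs also cover a matrix $B$ that varies measurably in time within the polytope. Two examples are solved in closed form.
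\end{abstract}

\end{frontmatter}

\section{Introduction}

Multivariable relay controllers are easy to implement, but their stability proofs require care. The natural Lyapunov function for $\dot\sigma=A\,\mathrm{sgn}(\sigma)$ is a weighted sum of the $|\sigma_j|$. It has no gradient on the switching surfaces, which is where sliding trajectories evolve.

Hsu, Kaszkurewicz, and Bhaya~\cite{hsu} used this Persidskii-type function, with an extended equivalent control, to obtain a sufficient stability condition. Building on their analysis, Coutinho, Bessa, Rodrigues, and Oliveira~\cite{coutinho} obtained linear matrix inequalities (LMIs) for the synthesis of variable structure control (VSC) and unit vector control (UVC) under polytopic uncertainty. The proof of their main theorem, on the VSC, combines square-root coordinates, a sequence of matrix transformations, the inverse of the closed-loop matrix, and a classification of the times at which a state component vanishes.

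Other proofs are available for related conditions. Geromel, Hsu, and Nunes~\cite{geromel} include disturbances and give a brief argument based on one-sided derivatives. It still separates motion off the surfaces, sliding intervals, and crossings. For Lur'e systems, Mariano, Postoyan, and Zaccarian~\cite{mariano} avoid such cases by means of Clarke gradients, set-valued Lie derivatives, and a cited chain rule for non-pathological functions. Nonsmooth calculus is also combined with diagonal stability in the study of discontinuous neural networks~\cite{forti}. Our motivation is to obtain the results of~\cite{coutinho} with neither a case analysis nor this calculus.

\textbf{Contributions:}
We prove Theorems~1 and~2 of~\cite{coutinho}, including the reaching time bounds given in their proofs, for the disturbance-free plant $\dot\sigma=Bu$. The matrix $B$ may be constant, as in~\cite{coutinho}, or vary measurably within the polytope. The main observation is that the VSC design LMI, evaluated at one vector, is already the required Lyapunov inequality. The design conditions and the Lyapunov functions are those of~\cite{coutinho,hsu}, and the two elementary devices we use are classical~\cite{brezis,skelton}. What we add is the shorter argument, in which both devices are carried out in full.

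\textbf{Organization:}
Section~\ref{sec:VSC} proves the VSC theorem and recovers the reaching time guarantee used for optimization. Section~\ref{sec:UVC} does the same for the UVC. Section~\ref{sec:examples} contains two examples, and Section~\ref{sec:conclusion} concludes.

\textbf{Notation:}
We write $\mathbb{N}_{\leq n}=\{1,\ldots,n\}$, $\|\cdot\|$ for the Euclidean norm, $\|y\|_1=\sum_j|y_j|$, and $\mathrm{co}$ for the convex hull. Inequalities between symmetric matrices refer to definiteness, and $\lambda_{\min}$, $\lambda_{\max}$ are the extreme eigenvalues. For a symmetric $M\in\mathbb{R}^{2n\times2n}$ and $a,b\in\mathbb{R}^n$, let
\begin{align*}
M[a,b]=\begin{bmatrix}a\\ b\end{bmatrix}^{\top} M\begin{bmatrix}a\\ b\end{bmatrix}.
\end{align*}

\section{Robust Variable Structure Control}
\label{sec:VSC}

The plant has state $\sigma\in\mathbb{R}^n$, input $u\in\mathbb{R}^m$, and dynamics
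\begin{align}\label{eq:plant}
\dot\sigma=Bu,\qquad B\in\mathcal{B}=\mathrm{co}\{B_1,\ldots,B_N\},
\end{align}
where $B$ is constant or a measurable function of time. The law $u=K\,\mathrm{sgn}(\sigma)$, with the sign taken in each component, gives
\begin{align}\label{eq:cl}
\dot\sigma=BK\,\mathrm{sgn}(\sigma).
\end{align}
Filippov's rule~\cite{filippov} replaces the right-hand side at $\sigma$ by the convex hull of its values on the open orthants whose closures contain $\sigma$. This amounts to the following.

\begin{definition}\label{def:solution}
A Filippov solution of~\eqref{eq:cl} is a locally absolutely continuous $\sigma:[0,\infty)\to\mathbb{R}^n$ such that, for almost every $t$, some $s\in\mathbb{R}^n$ satisfies
\begin{align}
&\dot\sigma(t)=BKs,\label{eq:velocity}\\
&|s_j|\leq1,\quad s_j\sigma_j(t)=|\sigma_j(t)|,\quad \forall j\in\mathbb{N}_{\leq n}.\label{eq:sign}
\end{align}
\end{definition}

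An equation with a bounded measurable right-hand side has a Filippov solution from every initial state, and every local solution extends to $[0,\infty)$~\cite[\S7]{filippov}. This covers both closed loops in this paper. Uniqueness is not needed.

\begin{problem}
Show that the VSC gain designed in~\cite{coutinho} makes the origin of~\eqref{eq:cl} globally finite-time stable, that is, Lyapunov stable and such that every solution is zero from some finite time on.
\end{problem}

\subsection{Short proof of the robust VSC design condition}

As in~\cite{hsu,coutinho}, a matrix $P=\mathrm{diag}(p_1,\ldots,p_n)>0$ defines the norm
\begin{align}\label{eq:V}
V(\sigma)=\sum_{j=1}^n p_j|\sigma_j|.
\end{align}
The design condition involves the matrix $M(B)$ given by
\begin{align}\label{eq:M}
\begin{bmatrix}
BZ+Z^\top B^\top+R & \;W-X+\xi Z^\top B^\top\\
W-X+\xi BZ & -2\xi X
\end{bmatrix}.
\end{align}

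\begin{theorem}[see~\cite{coutinho}, Theorem 1]\label{thm:vsc}
Let $\xi>0$, let $W,X\in\mathbb{R}^{n\times n}$ be diagonal, $R\in\mathbb{R}^{n\times n}$ symmetric, and $Z\in\mathbb{R}^{m\times n}$. Suppose that
\begin{align}\label{eq:lmi-vsc}
W>0,\quad R>0,\quad M(B_i)<0,\quad\forall i\in\mathbb{N}_{\leq N}.
\end{align}
Then $X>0$ and, with $K=ZX^{-1}$, $P=X^{-1}WX^{-1}$, and $Q=X^{-1}RX^{-1}$, every Filippov solution of~\eqref{eq:cl} satisfies, for all $t\geq0$,
\begin{align}\label{eq:decay-vsc}
V(\sigma(t))\leq\max\left\{0,\,V(\sigma(0))-\tfrac12\lambda_{\min}(Q)\,t\right\}.
\end{align}
In particular, the origin is globally asymptotically and finite-time stable, with reaching time
\begin{align}\label{eq:time-vsc}
t_{\mathrm{vsc}}\leq 2V(\sigma(0))/\lambda_{\min}(Q).
\end{align}
\end{theorem}

\begin{pf}
Since $M$ is affine in $B$, we have $M(B)<0$ on $\mathcal{B}$. Its lower right block gives $X>0$, so $P>0$ is diagonal and $Q>0$.

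Along a solution, $v=V\circ\sigma$ is locally absolutely continuous, because $V$ is a norm. So for almost every $t>0$, the derivative $\dot v(t)$ exists and \eqref{eq:velocity}--\eqref{eq:sign} hold. Fix such a $t$, together with its $s$ and $B$. By~\eqref{eq:sign}, the function
\begin{align*}
v(\tau)-s^\top P\sigma(\tau)=\sum_{j=1}^n p_j\big(|\sigma_j(\tau)|-s_j\sigma_j(\tau)\big)
\end{align*}
of $\tau$ is nonnegative and vanishes at $\tau=t$. Its derivative there is therefore zero:
\begin{align}\label{eq:minimum}
\dot v(t)=s^\top P\dot\sigma(t).
\end{align}
Put $a=X^{-1}s$ and $b=X^{-1}\dot\sigma(t)$, so that~\eqref{eq:velocity} reads $BZa=Xb$. Expanding~\eqref{eq:M} and using~\eqref{eq:minimum},
\begin{align}
0&\geq M(B)[a,b]\nonumber\\
&=a^\top Ra+2a^\top Wb+2(a+\xi b)^\top(BZa-Xb)\nonumber\\
&=s^\top Qs+2\dot v(t).\label{eq:key}
\end{align}

Hence $v$ is nonincreasing. If $v(T)>0$, then $\sigma\neq0$ on $[0,T]$, where~\eqref{eq:sign} forces $\|s\|\geq1$. By~\eqref{eq:key}, $\dot v\leq-\frac12\lambda_{\min}(Q)$ almost everywhere on $[0,T]$, and integration gives~\eqref{eq:decay-vsc}. As $V$ is a norm, \eqref{eq:decay-vsc} implies Lyapunov stability and~\eqref{eq:time-vsc}.\qed
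\end{pf}

\begin{remark}
The step leading to~\eqref{eq:minimum} is the classical proof of the chain rule for convex functions~\cite[Lemme~3.3]{brezis}, written out for~\eqref{eq:V}. The use of the same vector $s$ in the velocity and in the derivative of $V$ also underlies the equivalent control argument of~\cite{hsu,coutinho}, as well as~\cite[Lemma~1]{mariano}. Reading the slack terms in~\eqref{eq:key} as a multiplier times the system equation is the viewpoint of de Oliveira and Skelton~\cite{skelton}.
\end{remark}

\begin{remark}
Identity~\eqref{eq:key} replaces the change of coordinates and the successive matrix inequalities of~\cite{coutinho}. Since $s$ comes from Definition~\ref{def:solution}, there is no need to show that $BK$ is Hurwitz and invert it. Identity~\eqref{eq:minimum} replaces the case analyses of~\cite{coutinho,geromel} and the nonsmooth calculus of~\cite{mariano}, and it never asks which components of $\sigma$ vanish. Beyond elementary calculus, the proof uses only that an absolutely continuous function is differentiable almost everywhere and is the integral of its derivative.
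\end{remark}

\subsection{Optimization constraints and the reaching time of VSC}
\label{sec:opt-vsc}

To shorten the reaching time, reference~\cite{coutinho} fixes $\varphi>0$ and minimizes $\rho>0$ subject to~\eqref{eq:lmi-vsc} and
\begin{align}\label{eq:FG}
F=\begin{bmatrix}R&X\\ X&\rho I\end{bmatrix}\geq0,\quad
G=\begin{bmatrix}\varphi I&I\\ I&2X-W\end{bmatrix}\geq0.
\end{align}
Its guarantee also follows by evaluation. For $y\in\mathbb{R}^n$,
\begin{align}
0&\leq F[X^{-1}y,-y/\rho]=y^\top Qy-\|y\|^2/\rho,\label{eq:F}\\
0&\leq G[y,-X^{-1}y]=\varphi\|y\|^2-y^\top Py.\label{eq:G}
\end{align}
Thus $\lambda_{\min}(Q)\geq1/\rho$ and $P\leq\varphi I$, and~\eqref{eq:time-vsc} gives
\begin{align}
t_{\mathrm{vsc}}\leq2\rho V(\sigma(0))\leq2\rho\varphi\|\sigma(0)\|_1.
\end{align}
So the origin is reached by time $2\rho$ from the set $\{V\leq1\}$, which contains the ball $\{\|\sigma\|_1\leq1/\varphi\}$.

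\section{Robust Unit Vector Control}
\label{sec:UVC}

Under the law $u=K\sigma/\|\sigma\|$, the plant~\eqref{eq:plant} becomes
\begin{align}\label{eq:cl-uvc}
\dot\sigma=BK\frac{\sigma}{\|\sigma\|}.
\end{align}
The right-hand side is continuous in $\sigma$ away from the origin. A Filippov solution therefore satisfies~\eqref{eq:cl-uvc} at almost every $t$ with $\sigma(t)\neq0$.

\begin{problem}
Show that the UVC gain designed in~\cite{coutinho} makes the origin of~\eqref{eq:cl-uvc} globally finite-time stable.
\end{problem}

\subsection{Short proof of the robust UVC design condition}

For a symmetric $P>0$, the Lyapunov function of~\cite{coutinho} is
\begin{align}
U(\sigma)=\sigma^\top P\sigma/\|\sigma\|,\qquad U(0)=0.
\end{align}
It is continuous, smooth away from the origin, and satisfies
\begin{align}\label{eq:U-bounds}
\lambda_{\min}(P)\|\sigma\|\leq U(\sigma)\leq\lambda_{\max}(P)\|\sigma\|.
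\end{align}
The design condition now involves
\begin{align}
H(B)=\begin{bmatrix}
BZ+Z^\top B^\top+\frac{\mu}{4}I+R & \;Z^\top B^\top\\
BZ & -\mu I
\end{bmatrix}.
\end{align}

\begin{theorem}[see~\cite{coutinho}, Theorem 2]\label{thm:uvc}
Let $\mu>0$, let $X,R\in\mathbb{R}^{n\times n}$ be symmetric, and $Z\in\mathbb{R}^{m\times n}$. Suppose that
\begin{align}\label{eq:lmi-uvc}
X>0,\quad R>0,\quad H(B_i)<0,\quad\forall i\in\mathbb{N}_{\leq N}.
\end{align}
Then, with $K=ZX^{-1}$, $P=X^{-1}$, and $Q=PRP$, every Filippov solution of~\eqref{eq:cl-uvc} satisfies, for all $t\geq0$,
\begin{align}\label{eq:decay-uvc}
U(\sigma(t))\leq\max\left\{0,\,U(\sigma(0))-\lambda_{\min}(Q)\,t\right\}.
\end{align}
In particular, the origin is globally asymptotically and finite-time stable, with reaching time
\begin{align}\label{eq:time-uvc}
t_{\mathrm{uvc}}\leq U(\sigma(0))/\lambda_{\min}(Q).
\end{align}
\end{theorem}

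\begin{pf}
Again $H(B)<0$ on $\mathcal{B}$, and $Q>0$. Let $v=U\circ\sigma$. At a time when $\sigma\neq0$ and~\eqref{eq:cl-uvc} holds, put $s=\sigma/\|\sigma\|$ and $c=s^\top Ps$. Then $\dot\sigma=BZPs$ and, by the quotient rule, $\dot v=(2Ps-cs)^\top\dot\sigma$. Therefore
\begin{align}
0&\geq H(B)\left[Ps,-\tfrac{c}{2}s\right]\nonumber\\
&=\dot v+s^\top Qs+\tfrac{\mu}{4}\left(\|Ps\|^2-c^2\right)\nonumber\\
&\geq\dot v+\lambda_{\min}(Q),\label{eq:key-uvc}
\end{align}
because $\|s\|=1$ and $|c|\leq\|Ps\|$.

Suppose that $v(T)>0$. Let $t_0$ be the last zero of $v$ in $[0,T]$, or $t_0=0$ if there is none. Integrating~\eqref{eq:key-uvc} over compact subintervals of $(t_0,T]$ and using continuity,
\begin{align*}
0<v(T)\leq v(t_0)-\lambda_{\min}(Q)(T-t_0).
\end{align*}
Thus $v(t_0)>0$, so $t_0=0$, which proves~\eqref{eq:decay-uvc}. The remaining claims follow from~\eqref{eq:U-bounds}.\qed
\end{pf}

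\subsection{Optimization constraints and the reaching time of UVC}

For the UVC, the constraints added to~\eqref{eq:lmi-uvc} in~\cite{coutinho} are those in~\eqref{eq:FG} with $W=X$. Identities~\eqref{eq:F} and~\eqref{eq:G} do not require $X$ to be diagonal, so they hold with $P=X^{-1}$. Hence~\eqref{eq:time-uvc} gives
\begin{align}
t_{\mathrm{uvc}}\leq\rho\,U(\sigma(0))\leq\rho\varphi\|\sigma(0)\|.
\end{align}
So the origin is reached by time $\rho$ from the set $\{U\leq1\}$, which contains the ball $\{\|\sigma\|\leq1/\varphi\}$.

\section{Illustrative Examples}
\label{sec:examples}

The examples are not needed for the proofs. Both use the two-vertex polytope
\begin{align*}
B=\begin{bmatrix}1&\beta\\ -\beta&1\end{bmatrix},\qquad \beta\in[-2,2],
\end{align*}
with $W=X=I$, $Z=-I$, and $R=rI$. By a Schur complement, \eqref{eq:lmi-vsc} holds exactly when $0<r<2-5\xi/2$. Then $K=-I$, $Q=rI$, $V=\|\cdot\|_1$, and~\eqref{eq:velocity} becomes
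\begin{align}\label{eq:example}
\dot\sigma_1=-s_1-\beta s_2,\qquad \dot\sigma_2=\beta s_1-s_2.
\end{align}

\subsection{Example~1: Sliding motion and sharpness}

Let $\beta\in[-1,1]$ be constant. The curve $\sigma(t)=(0,\,1-(1+\beta^2)t)$ solves~\eqref{eq:example} with $s=(-\beta,1)$ until it reaches the origin at time $1/(1+\beta^2)$. Although $V$ has no gradient anywhere on this curve, \eqref{eq:minimum} gives the correct rate $\dot v=-(1+\beta^2)$. For $\beta=0$ the reaching time is $1$, while the bound~\eqref{eq:time-vsc} is $2/r$. Since $r$ can be arbitrarily close to $2$ when $\xi$ is small, the factor $2$ in~\eqref{eq:time-vsc} cannot be reduced in general.

\subsection{Example~2: Contact on a Cantor set}

Let $C\subset[0,1]$ be a Cantor set of positive measure containing $0$ and $1$, and let $d(t)$ be the distance from $t$ to $C$. On $[0,1]$ we have $0\leq d\leq1/2$, and $|\dot d|\leq1$ almost everywhere. Take $\beta(t)=-1-\dot d(t)\in[-2,0]$. Then
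\begin{align*}
\sigma(t)=\big(d(t),\;3-2t-d(t)\big)
\end{align*}
solves~\eqref{eq:example} on $[0,1]$ with $s=(1,1)$. The component $\sigma_1$ vanishes on a set of positive measure that contains no interval. So, for time-varying $B$, the times spent on a switching surface need not consist of sliding intervals and a null set. This does not contradict~\cite{coutinho,geromel}, where $B$ is constant. Identity~\eqref{eq:minimum} applies unchanged and gives $\dot v=-2$.

\section{Conclusion}
\label{sec:conclusion}

We have reproved the VSC and UVC design theorems of~\cite{coutinho} for the polytopic plant $\dot\sigma=Bu$, with their reaching time guarantees. In each case, one evaluation of the design LMI gives the decay of the Lyapunov function in the original coordinates. For the VSC, the first-order condition at a minimum takes care of the switching surfaces. Since the decay is established separately at almost every instant, the same gains and bounds hold when $B$ varies measurably within the polytope.

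\end{document}
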